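# Necessary conditions for a minimum under degeneration of the Weierstrass condition: a sharp inequality and critical dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong and weak local minima of $\int_\Omega L(t,x,Dx)\,dt$, $\Omega\subset\mathbb R^d$, at interior points where the Weierstrass condition, in its quasiconvexity form, degenerates. For $d=1$ and degeneration in two opposite directions, Mardanov, Melikov and Melik showed that one component of a certain averaged vector $g$ must vanish. Under their smoothness assumptions we prove, for every $d$, an inequality that bounds $g$ through any quadratic majorant of the averaged excess function. Its constant is $k(k-2)_+/(k+2)$, where $k$ is the rank of the majorant, and it is best possible. Their equality is the case $d=1$, $k=0$. For $C^2$ integrands and $C^1$ minimizers that are twice differentiable at the point, their equality remains necessary exactly in dimensions $d\le3$, and the vector equality $g=0$ is necessary exactly in dimensions $d\le2$. For $C^{1,1}$ integrands and minimizers we determine all sets on which $g=0$ can fail: they are the countable unions of compact sets of Assouad dimension less than $d-2$. We also show that the Kelley type inequality fails for $d\ge2$, and for $C^2$ data we replace it by an inequality on hyperplane sections.

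**Keywords:** calculus of variations, strong (weak) local minimum, degeneration at a point (on a set), multiple integral, gradient Young measure, capacity, Assouad dimension.

## 1. Introduction and problem statement

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be bounded and open. Our subject is the problem

$$J(x)=\int_\Omega L(t,x(t),Dx(t))\,dt\to\min,\qquad x=\bar x\ \text{ on }\partial\Omega,\tag{1.1}$$

for Lipschitz functions $x:\bar\Omega\to\mathbb R^n$. Throughout, $L(t,x,P)$ is of class $C^1$ on $\mathbb R^d\times\mathbb R^n\times\mathbb R^{n\times d}$, and $\bar x\in C^1(\bar\Omega)$. Our necessary conditions are local, so they also apply to a piecewise smooth minimizer away from its corners. A bar means evaluation at $(t,\bar x(t),D\bar x(t))$. Norms and scalar products are Euclidean, and $a\otimes p=ap^T$.

Let $0<M\le\infty$. We call $\bar x$ an *$M$-minimum* if there is $\varepsilon_0>0$ such that

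$$J(\bar x+h)\ge J(\bar x)\quad\text{whenever } h\in C_c^\infty(\Omega;\mathbb R^n),\ \|h\|_\infty<\varepsilon_0,\ \|Dh\|_\infty<M.\tag{1.2}$$

By mollification, (1.2) extends to Lipschitz $h$ with compact support. A strong local minimum is an $\infty$-minimum, and a weak local minimum is an $M$-minimum for some $M>0$. Each necessary condition below therefore covers both notions.

An $M$-minimum satisfies the Euler equation $\operatorname{div}\bar L_P=\bar L_x$ in the weak sense. To state the Weierstrass condition, put

$$\begin{aligned}E(t,\xi)&=L(t,\bar x(t),D\bar x(t)+\xi)-\bar L(t)-\bar L_P(t)\cdot\xi,\\ \Delta\bar L_x(t,\xi)&=L_x(t,\bar x(t),D\bar x(t)+\xi)-\bar L_x(t).\end{aligned}$$

Let $Q$ be the unit cube centred at $0$. Denote by $\mathcal G_\tau$ the weak closure of the set of distributions of $D\varphi$ on $Q$, where $\varphi$ is Lipschitz, vanishes on $\partial Q$, and satisfies $\|D\varphi\|_\infty\le\tau$. This is a compact set of probability measures with mean zero. Its elements are homogeneous gradient Young measures [7]. Put $\mathcal G=\bigcup_{\tau<M}\mathcal G_\tau$.

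The lamination construction recalled in Section 2 shows that $\mathcal G$ contains every probability measure

$$\nu=\sum_{i=1}^l\lambda_i\delta_{b\otimes p_i},\qquad\lambda_i>0,\quad\sum_i\lambda_ip_i=0,\quad|b\otimes p_i|<M.\tag{1.3}$$

If $d=1$ or $n=1$, then $\mathcal G$ consists of all probability measures with mean zero and compact support in $\{|\xi|<M\}$. For $\nu\in\mathcal G$ define

$$e_\nu(t)=\int E(t,\xi)\,d\nu(\xi),\qquad g_\nu(t)=\int\Delta\bar L_x(t,\xi)\,d\nu(\xi)\in\mathbb R^n.$$

The quasiconvexity condition [12] and the Weierstrass condition say that, for every $t\in\Omega$,

$$e_\nu(t)\ge0\quad(\nu\in\mathcal G),\qquad E(t,\xi)\ge0\quad(\operatorname{rank}\xi\le1,\ |\xi|<M).\tag{1.4}$$

We say that $\nu$ is *degenerate at* $\theta$ if $e_\nu(\theta)=0$. The simplest measures are

$$\nu=\lambda\delta_\eta+(1-\lambda)\delta_{\eta_\lambda},\qquad\eta=a\otimes\omega,\quad\eta_\lambda=\tfrac{\lambda}{\lambda-1}\eta,\tag{1.5}$$

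where $|\omega|=1$, $0<\lambda<1$ and $|\eta|,|\eta_\lambda|<M$. For them degeneration means $E(\theta,\eta)=E(\theta,\eta_\lambda)=0$.

Mardanov, Melikov and Melik [11] studied this degeneration for $d=1$. Their Theorem 3.1(ii) states that

$$a\cdot g_\nu(\theta)=0\tag{1.6}$$

if $L,L_P\in C^1$ and $\bar x$ is twice differentiable at $\theta$. For degeneration on an interval, their Theorem 4.1 gives (1.6) for $C^1$ data. With more smoothness, their Theorem 4.2 gives the Kelley type inequality

$$\int L_{xx}(t,\bar x,D\bar x+\xi)[a,a]\,d\nu(\xi)-\partial_\omega\big(a\cdot\Delta\bar L_x(t,\eta)\big)\ge0.\tag{1.7}$$

Their Theorems 3.3(iii) and 4.3 treat simultaneous degeneration of the Weierstrass and Legendre conditions,

$$E(t,\eta)=\bar L_{PP}(t)[\eta,\eta]=0,\tag{1.8}$$

and give $a\cdot\hat g(t,\eta)=0$, where $\hat g(t,\eta)=\Delta\bar L_x(t,\eta)-\bar L_{xP}(t)\eta$.

The method of [11] was later applied to problems with delay [10]. Related conditions for singular controls are surveyed in [4], and second-order conditions of integral type that use mixtures of controls appear in [6, 9]. All these works concern one independent variable. For multiple integrals, conditions on the stress $L_P$ at a degenerate gradient are known [1, 5]. For a class of elliptic control problems, degenerate singular points in the plane are excluded in [3] by second-order conditions. We know of no earlier version of (1.6) at a single point for $d\ge2$.

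Our main result, Theorem 3.1, is a sharp inequality that holds in all dimensions and contains (1.6). For $L\in C^2$ and $\bar x\in C^2$, our theorems and examples give the following classification, with $n$ arbitrary.

| Condition | Degeneration | Necessary exactly for |
|---|---|---|
| $a\cdot g_\nu=0$, with $\nu$ as in (1.5) | at a point | $d\le3$ |
| $g_\nu=0$, with $\nu\in\mathcal G$ | at a point | $d\le2$ |
| $g_\nu=0$, with $\nu\in\mathcal G$ | on an open set | all $d$ |
| inequality (1.7) | on an open set | $d=1$ |

The results also go beyond [11] when $d=1$. Each of the four scalar equalities quoted above becomes a vector equality. For three of them no further hypothesis is needed. For (1.6) at a point we assume $L\in C^{1,1}_{\rm loc}$, but we need no second derivative of $\bar x$. We do not strengthen the one-sided conditions of [11] or its Theorem 3.2.

Section 2 contains the increment formulas. Sections 3 and 4 treat degeneration at a point and on a set. Section 5 gives the examples, including those that prove sharpness.

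## 2. Relaxed increment formulas for problem (1.1)

From now on $\bar x$ is an $M$-minimum, unless we are constructing an example. Put

$$F(t,y,\xi)=L(t,\bar x(t)+y,D\bar x(t)+\xi)-\bar L(t)-\bar L_x(t)\cdot y-\bar L_P(t)\cdot\xi.$$

By the Euler equation, $J(\bar x+h)-J(\bar x)=\int_\Omega F(t,h,Dh)\,dt$. Uniformly in $t$ and in bounded $\xi$,

$$F(t,y,\xi)=E(t,\xi)+y\cdot\Delta\bar L_x(t,\xi)+o(|y|).\tag{2.1}$$

Also $F=o(|y|+|\xi|)$ near $(y,\xi)=0$. If $L_x$ and $L_P$ are locally Lipschitz in $(x,P)$, uniformly in $t\in\Omega$, then the remainder in (2.1) is $O(|y|^2)$ and

$$F(t,y,\xi)=O(|y|^2+|\xi|^2).\tag{2.2}$$

Our variations combine a slow displacement with fast oscillations. To handle the oscillations, fix $\rho<M$ and define, for $|\zeta|<\rho$,

$$\Phi(t,y,\zeta)=\inf\Big\{\int_QF(t,y,\zeta+D\varphi(s))\,ds:\ \varphi\text{ Lipschitz},\ \varphi|_{\partial Q}=0,\ \|\zeta+D\varphi\|_\infty<\rho\Big\}.$$

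In each proof we take $\tau<\rho<M$, where the measures involved lie in $\mathcal G_\tau$ and the fixed matrices involved have norm at most $\tau$. The first proposition is a version of standard relaxation theory [2], adapted to the gradient bound.

**Proposition 2.1.**

(i) *The function $\Phi$ is upper semicontinuous and is bounded for bounded $y$. It satisfies $\Phi\le F$ and is convex in $\zeta$ along rank-one segments. If $\nu\in\mathcal G_\tau$ and $|\zeta|+\tau<\rho$, then*

$$\Phi(t,y,\zeta)\le\int F(t,y,\zeta+\xi)\,d\nu(\xi).\tag{2.3}$$

(ii) *If $w$ is Lipschitz with compact support in $\Omega$, $\|w\|_\infty<\varepsilon_0$ and $\|Dw\|_\infty<\rho$, then*

$$\int_\Omega\Phi(t,w,Dw)\,dt\ge0.\tag{2.4}$$

(iii) *$\Phi(t,0,0)=0$ for every $t\in\Omega$, and (1.4) holds.*

**Proof.** (i) For fixed $\varphi$, the constraint is open in $\zeta$ and the integral is continuous in $(t,y,\zeta)$. This gives upper semicontinuity. Boundedness, $\Phi\le F$ and (2.3) follow from the definitions.

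Let $\zeta=\lambda\zeta_1+(1-\lambda)\zeta_2$, where $\zeta_1-\zeta_2$ has rank one and $|\zeta_i|<\rho$. A fine sawtooth function multiplied by a cutoff gives an admissible $\varphi$ for which $\zeta+D\varphi$ equals $\zeta_1$ and $\zeta_2$ on finite unions of disjoint cubes. The measures of these unions can be made arbitrarily close to $\lambda$ and $1-\lambda$. Inserting rescaled, almost optimal test functions in the cubes proves the convexity. Iterating this construction produces the measures (1.3). When $\min(d,n)=1$, it produces every finitely supported measure of mean zero in $\{|\xi|<M\}$, and weak closure gives the others.

(ii) First let $w\in C_c^1$, and put $\Psi(t)=\Phi(t,w(t),Dw(t))$. Fix $\varepsilon>0$. At a Lebesgue point $t_0$ of $\Psi$, choose $\varphi$ within $\varepsilon$ of the infimum defining $\Psi(t_0)$. For all small $r$, the function

$$h(t)=w(t)+r\varphi\big((t-t_0)/r\big)$$

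satisfies the bounds in (1.2) on $t_0+rQ$. The mean of $F(t,h,Dh)$ over this cube exceeds that of $\Psi$ by at most $2\varepsilon$.

By Vitali's theorem, finitely many disjoint such cubes cover $\Omega$ up to measure $\varepsilon$. Set $h=w$ outside them. Then (1.2) gives $0\le\int\Psi+C\varepsilon$. For Lipschitz $w$, mollify and use upper semicontinuity and Fatou's lemma.

(iii) We have $\Phi(t,0,0)\le0$, and (2.4) with $w=0$ gives equality almost everywhere. Upper semicontinuity gives equality everywhere. Now (2.3) yields $e_\nu\ge0$. For rank-one $\eta$, convexity yields

$$0\le\lambda E(t,\eta)+(1-\lambda)E(t,\eta_\lambda)=\lambda E(t,\eta)+o(\lambda)\qquad(\lambda\to0+).$$

Since $\rho<M$ is arbitrary, (1.4) follows. ∎

**Proposition 2.2.** *Let $\nu\in\mathcal G_\tau$, $\tau<M$, be degenerate at $\theta$. Suppose $|D\bar x(t)-D\bar x(\theta)|\le C_0|t-\theta|$ on a ball in $\Omega$ centred at $\theta$.*

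(i) *If $L\in C^{1,1}_{\rm loc}$, then $e_\nu(t)\le C_1|t-\theta|^2$ on this ball. The constant $C_1$ depends only on $L$, $\Omega$, $\|\bar x\|_{C^1}$, $C_0$ and $\tau$.*

(ii) *If $L_P\in C^1$ and $\bar x$ is twice differentiable at $\theta$, then $e_\nu(t)-e_\nu(t^*)=o(r^2)$ as $r\to0$, uniformly for $|t-\theta|=O(r)$ and $|t-t^*|=O(r^2)$.*

**Proof.** Put $P_0=D\bar x(\theta)$ and

$$f(t,P)=\int L(t,\bar x(t),P+\xi)\,d\nu(\xi)-L(t,\bar x(t),P).$$

Then $f\in C^1$. Since $\nu$ has mean zero, $e_\nu(t)=f(t,D\bar x(t))$. For rank-one $\zeta$ and small real $\varepsilon$, Proposition 2.1 gives

$$\begin{aligned}0\le\Phi(\theta,0,\varepsilon\zeta)+\Phi(\theta,0,-\varepsilon\zeta)&\le\int E(\theta,\varepsilon\zeta+\xi)\,d\nu(\xi)+E(\theta,-\varepsilon\zeta)\\&=\varepsilon f_P(\theta,P_0)\cdot\zeta+o(\varepsilon).\end{aligned}$$

Hence $f_P(\theta,P_0)=0$. This is the averaged stress identity of [1]. It follows that $e_\nu$ is differentiable at $\theta$, with gradient $f_t(\theta,P_0)$. That gradient vanishes because $\theta$ minimizes $e_\nu$.

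In case (i) we obtain $|Df(t,P)|\le C(|t-\theta|+|P-P_0|)$ for bounded $P$. Integration along a segment proves the claim.

In case (ii), we have $f_t=o(1)$ and $f_P=O(r)$ on the segment joining $(t,D\bar x(t))$ to $(t^*,D\bar x(t^*))$. Differentiability of $D\bar x$ at $\theta$ gives $D\bar x(t)-D\bar x(t^*)=o(r)$. So the difference is $o(1)O(r^2)+O(r)o(r)=o(r^2)$. ∎

The last formula concerns small $\lambda$. The idea of tying $\lambda$ to the size of the variation comes from [11, Proposition 2.3].

**Proposition 2.3.** *Let $L_{xx}$, $L_{xP}$ and $L_{PP}$ be continuous. As $\lambda\to0+$, uniformly in $t$, in $|y|\le1$ and in rank-one $\eta$ with $|\eta|<\rho$,*

$$\Phi(t,y,0)\le\lambda E(t,\eta)+(1-\lambda)E(t,\eta_\lambda)+\lambda\,y\cdot\hat g(t,\eta)+o(\lambda)|y|+C|y|^2.\tag{2.5}$$

**Proof.** By convexity, $\Phi(t,y,0)\le\lambda F(t,y,\eta)+(1-\lambda)F(t,y,\eta_\lambda)$. Apply (2.1) with remainder $O(|y|^2)$, and use $(1-\lambda)\Delta\bar L_x(t,\eta_\lambda)=-\lambda\bar L_{xP}(t)\eta+o(\lambda)$. ∎

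## 3. Necessary conditions under degeneration at a point

When $L_P\in C^1$, define for $b\in\mathbb R^n$ the symmetric $d\times d$ matrix $A_b$ by

$$A_bp\cdot p=\bar L_{PP}(\theta)[b\otimes p,b\otimes p].$$

It is nonnegative by (1.4).

**Theorem 3.1.** *Let $L,L_P\in C^1$. Let the $M$-minimum $\bar x$ be twice differentiable at $\theta\in\Omega$, and let $\nu\in\mathcal G$ be degenerate at $\theta$. Choose $b\in\mathbb R^n$ and a subspace $N\subset\mathbb R^d$ in either of two ways:*

(a) *$b$ is arbitrary and $N=\{0\}$;*

(b) *$\nu$ has the form (1.3) with this $b$, and $N=\operatorname{span}\{p_i\}$.*

*Let $H$ be a nonnegative symmetric $d\times d$ matrix of rank $k$ such that $HN=\{0\}$ and*

$$e_\nu(\theta+z)\le\tfrac12Hz\cdot z+o(|z|^2),\qquad z\in N^\perp,\ z\to0.\tag{3.1}$$

*Then*

$$\big(b\cdot g_\nu(\theta)\big)^2\le\frac{k(k-2)_+}{k+2}\,\operatorname{tr}(A_bH).\tag{3.2}$$

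For smooth data, one can take for $H$ the Hessian of $e_\nu$ at $\theta$, restricted to $N^\perp$. For $d=1$ and the measure (1.5), case (b) gives $N=\mathbb R$ and $H=0$. Condition (3.1) is then empty, and (3.2) is exactly (1.6). Example 5.2 shows that the constant is best possible for every $k\ge3$, in both cases.

**Proof.** Take $\theta=0$, and write $A=A_b$ and $\gamma=b\cdot g_\nu(0)$. Split $\mathbb R^d=X\oplus Y\oplus N$ orthogonally, where $X$ is the range of $H$. On a zero-dimensional space, integration means evaluation at $0$.

Let $Z\subset X$ be nonempty, bounded and open, and let $V\in C_c^\infty(X)$ equal a constant $\kappa$ on $Z$. We first prove that

$$\frac12\int_XA\nabla V\cdot\nabla V\,dz+\kappa\gamma|Z|+\frac12\int_ZHz\cdot z\,dz\ge0.\tag{3.3}$$

*Step 1: the variation.* Let $X_0\subset X$ be a ball containing $Z$ and $\operatorname{supp}V$, and let $Q_0$ be a unit cube in $Y\oplus N$. Choose $\psi\in C_c^\infty(Q_0)$ with $0\le\psi\le1$ and $\psi=1$ on an open set $U$. For large $T$ and small $r$, use the coordinates

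$$t=rz+Trz'+Tr^2z'',\qquad z\in X,\ z'\in Y,\ z''\in N,$$

and put

$$w=vb,\qquad v(t)=r^2V(z)\psi(z',z'').$$

In Steps 1–3, the constants $C$ do not depend on $r$ or $T$, and $o(\cdot)$ refers to $r\to0$ with $T$ fixed. Estimates are uniform on the box $X_0\times Q_0$, outside which $w=0$.

Write $\nabla v=p+q$ with $p\in N^\perp$ and $q\in N$. Then

$$|v|\le Cr^2,\qquad|p-r\psi\nabla V|\le Cr/T,\qquad|q|\le C/T.\tag{3.4}$$

So (2.4) applies to $w$. Proposition 2.2(ii), with $t^*=rz+Trz'$, and (3.1) give

$$e_\nu(t)\le\tfrac12r^2Hz\cdot z+o(r^2).\tag{3.5}$$

*Step 2: a bound on the whole box.* We claim that

$$\Phi(t,w,Dw)\le\tfrac12r^2A\nabla V\cdot\nabla V+Cr^2/T+o(r^2).\tag{3.6}$$

By (2.1) and Taylor's formula, $F(t,w,b\otimes p)=\frac12Ap\cdot p+o(r^2)$. In case (a) we have $q=0$, so (3.6) follows from (3.4).

In case (b), the relation $\sum\lambda_ip_i=0$ allows us to write $q=\sum\sigma_ip_i$ with $\sigma_i\ge0$ and $\sigma:=\sum\sigma_i\le C/T\le1$. The function $\Phi(t,w,\cdot)$ is convex on the matrices $b\otimes p'$ in its domain. Therefore

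$$\Phi(t,w,Dw)\le(1-\sigma)F(t,w,b\otimes p)+\sum_i\sigma_iF(t,w,b\otimes(p_i+p)).\tag{3.7}$$

Since $L_{PP}$ is locally bounded,

$$E(t,b\otimes(p_i+p))+E(t,b\otimes(p_i-p))\le2E(t,b\otimes p_i)+Cr^2.$$

By (1.4), the second term on the left is nonnegative and $\lambda_iE(t,b\otimes p_i)\le e_\nu(t)$. Hence (2.1) and (3.5) give

$$F(t,w,b\otimes(p_i+p))\le Cr^2+o(r^2).$$

Substituting in (3.7) proves (3.6).

*Step 3: a bound on $Z\times U$.* Here $w=\kappa r^2b$ and $Dw=0$. By (2.3), (2.1) and (3.5),

$$\Phi(t,w,0)\le r^2\big(\tfrac12Hz\cdot z+\kappa\gamma\big)+o(r^2).\tag{3.8}$$

In (2.4), use (3.8) on $Z\times U$ and (3.6) on the rest of the box. Divide by $r^2$ and by the constant Jacobian, and let $r\to0$:

$$0\le\frac12\int_XA\nabla V\cdot\nabla V\,dz+|U|\Big(\kappa\gamma|Z|+\frac12\int_ZHz\cdot z\,dz\Big)+\frac CT.$$

Letting $T\to\infty$ and then $|U|\to1$ gives (3.3).

*Step 4: choice of $Z$ and $V$.* If $k=0$, then (3.3) reads $\kappa\gamma\ge0$ for every real $\kappa$, so $\gamma=0$.

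Let $k\ge1$, and let $\beta_k$ be the volume of the unit ball of $\mathbb R^k$. The capacity of that ball is

$$\inf\Big\{\int_{\mathbb R^k}|\nabla W|^2:\ W\in C_c^\infty,\ W=1\text{ on the unit ball}\Big\}=k(k-2)_+\beta_k.$$

Let $B$ be the operator on $X$ associated with the form $Ap\cdot p+\varepsilon|p|^2$, where $\varepsilon>0$. Take for $Z$ the image of the unit ball under $B^{1/2}$, and put $V(z)=\kappa W(B^{-1/2}z)$. Divide (3.3) by $|Z|$ and minimize over $W$. This gives

$$\frac{k(k-2)_+}2\,\kappa^2+\gamma\kappa+\frac{\operatorname{tr}(BH)}{2(k+2)}\ge0\qquad\text{for all }\kappa\in\mathbb R.$$

Thus $\gamma^2\le k(k-2)_+\operatorname{tr}(BH)/(k+2)$. Finally, $\operatorname{tr}(BH)\to\operatorname{tr}(AH)$ as $\varepsilon\to0$. ∎

**Corollary 3.1.** *Let $L\in C^2$, let the $M$-minimum $\bar x$ be twice differentiable at $\theta$, and let $\nu\in\mathcal G$ be degenerate at $\theta$.*

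(i) *If $d\le2$, then $g_\nu(\theta)=0$.*

(ii) *If $\nu$ has the form (1.3) and the $p_i$ span a subspace of codimension at most $2$, then $b\cdot g_\nu(\theta)=0$. In particular, (1.6) holds for the measures (1.5) when $d\le3$.*

(iii) *If $n=1$ and $d\le3$, then $g_\nu(\theta)=0$.*

**Proof.** By Proposition 2.2(i), a large multiple of the orthogonal projection onto $N^\perp$ can serve as $H$. In (i) and (ii) its rank is at most $2$.

If $n=1$, then (1.4) shows that $E(\theta,\cdot)$ vanishes on $\operatorname{supp}\nu$. By Carathéodory's theorem, this set carries a finitely supported probability measure with mean zero and the same value of $g_\nu(\theta)$. If that measure is $\delta_0$, the value is zero. Otherwise (ii) applies with $b=1$. ∎

For one independent variable we can drop the second derivative of $\bar x$ in the first kind of degeneration, and we can also treat (1.8) at a point.

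**Theorem 3.2.** *Let $d=1$, let $\bar x$ be an $M$-minimum, and let $\theta\in\Omega$.*

(i) *If $L\in C^{1,1}_{\rm loc}$, then $g_\nu(\theta)=0$ for every $\nu\in\mathcal G$ degenerate at $\theta$.*

(ii) *If $L,L_P\in C^2$, $\bar x$ is twice differentiable at $\theta$, and (1.8) holds at $\theta$ with $|\eta|<M$, then $\hat g(\theta,\eta)=0$.*

**Proof.** (i) Put $P_0=\dot{\bar x}(\theta)$ and $\zeta(t)=P_0-\dot{\bar x}(t)$. The Euler and du Bois-Reymond equations show that $\bar L_P$ and $\bar L-\bar L_P\cdot\dot{\bar x}$ are of class $C^1$. The second equation is available because inner variations of a $C^1$ function are small in $C^1$. Hence

$$\int E(t,\zeta(t)+\xi)\,d\nu=\int L(t,\bar x(t),P_0+\xi)\,d\nu-\bar L_P\cdot P_0-(\bar L-\bar L_P\cdot\dot{\bar x})$$

is of class $C^1$. It vanishes at $\theta$ and is nonnegative nearby by (1.4). So it is $o(|t-\theta|)$.

Fix $b\in\mathbb R^n$ and an interval $[\theta-R,\theta+R]\subset\Omega$. Put $w(t)=rb+\int_\theta^t\zeta$ for $|t-\theta|\le r$. Continue $w$ affinely to the value $0$ at $\theta\pm R$, and by zero beyond.

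On the middle interval, (2.3) and (2.1) give $\Phi(t,w,\dot w)\le r\,b\cdot g_\nu(\theta)+o(r)$. Elsewhere, (2.2) gives $\Phi(t,w,\dot w)\le Cr^2|b|^2+o(r^2)$, with $C$ independent of $b$. By (2.4),

$$2\,b\cdot g_\nu(\theta)+C|b|^2\ge0\qquad\text{for all }b.$$

Therefore $g_\nu(\theta)=0$.

(ii) Since $E(\theta,\cdot)\ge0$ on $\{|\xi|<M\}$, condition (1.8) implies

$$E_\xi(\theta,\eta)=0,\qquad\bar L_{PP}(\theta)\eta=0,\qquad\bar L_{PPP}(\theta)[\eta,\eta,\eta]=0.$$

By the first two identities, the $C^2$ function $L(t,x,P+\eta)-L(t,x,P)-L_P(t,x,P)\cdot\eta$ has zero $P$-derivative at $(\theta,\bar x(\theta),\dot{\bar x}(\theta))$. The argument of Proposition 2.2(i) then gives $E(t,\eta)\le C_1|t-\theta|^2$.

The function $\bar L_{PP}(t)[\eta,\eta]$ is nonnegative, vanishes at $\theta$ and is differentiable there. So it is $o(|t-\theta|)$. With $\lambda=Tr$ and $T$ fixed, Taylor's formula now gives $E(t,\eta_\lambda)=o(r^3)$ for $|t-\theta|\le r$.

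Take $w=r^2Vb$, where $V\in C_c^\infty(\Omega)$ equals $1$ near $\theta$. For $|t-\theta|\le r$, formula (2.5) gives

$$\Phi(t,w,0)\le Tr^3\big(C_1+b\cdot\hat g(\theta,\eta)\big)+o(r^3).$$

Elsewhere $\Phi(t,w,\dot w)\le Cr^4$. Thus $2T(C_1+b\cdot\hat g(\theta,\eta))+C\ge0$, with $C$ independent of $T$. Letting $T\to\infty$ gives $b\cdot\hat g(\theta,\eta)\ge-C_1$ for every $b$. Hence $\hat g(\theta,\eta)=0$. ∎

## 4. Necessary conditions under degeneration on a set

Define the exceptional set

$$\Sigma=\{t\in\Omega:\ e_\nu(t)=0\text{ and }g_\nu(t)\ne0\text{ for some }\nu\in\mathcal G\}.$$

Exhaust $\Omega$ by an increasing sequence of compact sets $\Omega_j$, and let $\tau_j\uparrow M$ with $\tau_j<M$. Then $\Sigma$ is the union, over $j$ and $b\in\mathbb Z^n$, of the sets

$$K=\{t\in\Omega_j:\ e_\nu(t)=0\text{ and }b\cdot g_\nu(t)\le-1\text{ for some }\nu\in\mathcal G_{\tau_j}\}.\tag{4.1}$$

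These sets are compact, because $\mathcal G_{\tau_j}$ is compact and $e_\nu(t)$, $g_\nu(t)$ are jointly continuous in $(t,\nu)$.

We begin with a simple almost-everywhere statement. Its first part is in essence the Euler equation of the relaxed problem.

**Theorem 4.1.** *Let $\bar x$ be an $M$-minimum.*

(i) *The set $\Sigma$ has measure zero.*

(ii) *Let $L_{xx}$, $L_{xP}$ and $L_{PP}$ be continuous. Then, for almost every $t$, we have $\hat g(t,\eta)=0$ for all rank-one $\eta$ with $|\eta|<M$ that satisfy (1.8).*

*If a fixed $\nu$ or $\eta$ is degenerate in the respective sense throughout an open set, the vector equality holds at every point of that set.*

**Proof.** (i) For $K$ as in (4.1), take $w=\varepsilon Vb$, where $V\in C_c^\infty(\Omega)$ equals $1$ near $K$. Then $\Phi(t,w,Dw)\le-\varepsilon+o(\varepsilon)$ on $K$, and $\Phi\le F=o(\varepsilon)$ elsewhere. By (2.4), $|K|=0$.

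(ii) The failure set is a countable union of compact sets $K$ of the same kind. At each point of $K$, some rank-one $\eta$ with $|\eta|\le\tau_j$ satisfies (1.8) and $b\cdot\hat g(t,\eta)\le-1$. Use the same $w$, and put $\lambda=T\varepsilon$ in (2.5). Since $E(t,\eta_\lambda)=o(\lambda^2)$, we get $\Phi\le(C-T)\varepsilon^2+o(\varepsilon^2)$ on $K$. Elsewhere $\Phi\le C\varepsilon^2$. Hence $T|K|\le C$ for all $T$, and $|K|=0$.

The last assertion follows by continuity. ∎

With Lipschitz first derivatives, the possible exceptional sets can be described completely. Recall that the Assouad dimension $\dim_AK$ of a nonempty set is the infimum of the $s\ge0$ with the following property. For some $C$, every set $K\cap\bar B(\theta,R)$ with $\theta\in K$ can be covered by $C(R/r)^s$ balls of radius $r$, for all $0<r<R$.

**Theorem 4.2.**

(i) *Let $L\in C^{1,1}_{\rm loc}$, and let the $M$-minimum $\bar x$ belong to $C^{1,1}_{\rm loc}(\Omega)$. If $d\le2$, then $\Sigma$ is empty. If $d\ge3$, then $\Sigma$ is an at most countable union of compact sets $K$ with $\dim_AK<d-2$.*

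(ii) *Conversely, let $d\ge3$. Every such union in $\Omega$ equals $\Sigma$ for some problem with $n=2$, $M=\infty$ and $L\in C^{1,1}_{\rm loc}$, in which $\bar x=0$ is a global minimum.*

**Proof.** (i) Let $K$ be a nonempty set of the form (4.1). Choose $R_0>0$ so small that the closed $3R_0$-neighbourhood of $K$ lies in $\Omega$. We shall decrease $R_0$ when necessary. By Proposition 2.2(i) and uniform continuity, whenever $\operatorname{dist}(t,K)<r\le R_0$ there is $\nu\in\mathcal G_{\tau_j}$ with

$$e_\nu(t)\le C_1r^2,\qquad b\cdot g_\nu(t)\le-\tfrac12.\tag{4.2}$$

Fix $\theta\in K$ and $0<r\le R\le R_0$. Put $S=K\cap\bar B(\theta,R)$, and let $S_r$ be its open $r$-neighbourhood. The constants below do not depend on $\theta$, $r$ or $R$.

Let $V$ be Lipschitz and supported in $\bar B(\theta,3R)$, with $0\le V\le1$, $|\nabla V|\le2/r$ and $V=1$ on $S_r$. Put

$$w=(2C_1+4)r^2Vb.$$

For small $R_0$, (2.4) applies to $w$. On $S_r$, (2.3) and (4.2) give $\Phi\le-2r^2+Cr^4\le-r^2$. Elsewhere, (2.2) gives $\Phi\le Cr^4(V^2+|\nabla V|^2)$. By (2.4) and Poincaré's inequality,

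$$|S_r|\le Cr^2\int|\nabla V|^2\,dt.\tag{4.3}$$

We apply (4.3) twice. The argument is akin to the self-improvement of the Aikawa condition recalled in [8, Lemma 3.1]. First take a cutoff equal to $1$ on $B(\theta,2R)$ with $|\nabla V|\le1/R$. This gives

$$|S_r|\le Cr^2R^{d-2}\qquad(0<r\le R).\tag{4.4}$$

Next let $r=2^{-m}R$, where $m\ge1$ is an integer, and take

$$V(t)=\min\Big\{1,\ \frac1m\Big(\log_2\frac R{\operatorname{dist}(t,S)}\Big)_+\Big\}.$$

This function has the required properties. By (4.4),

$$\int|\nabla V|^2\le\frac C{m^2}\sum_{i=1}^m(2^{-i}R)^{-2}\,|S_{2^{1-i}R}|\le\frac{CR^{d-2}}m.$$

So (4.3) gives $|S_r|\le Cr^2R^{d-2}/m$. A maximal $r$-separated subset of $S$ therefore has at most $C_2\,2^{m(d-2)}/m$ points.

Fix $m\ge2C_2$. Every set $K\cap\bar B(\theta,R)$ with $\theta\in K$ and $R\le R_0$ is then covered by at most $2^{m(d-2)-1}$ closed balls of radius $2^{-m}R$ centred in $K$. For $d\le2$ this number is less than $1$, a contradiction. For $d\ge3$, iteration gives $\dim_AK\le d-2-1/m$. Scales above $R_0$ affect only the covering constant, since $K$ is compact.

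(ii) Let $K_1,K_2,\dots$ be the given nonempty compact sets. We use two published results.

First, let $K\subset\mathbb R^d$ be closed and nonempty, with $d\ge3$ and $\dim_AK<d-2$. Then $|K|=0$, and by [8, Theorem 1.1, with $p=q=2$],

$$\int\frac{u^2}{\operatorname{dist}(t,K)^2}\,dt\le C\int|\nabla u|^2\,dt\qquad\text{for all }u\in C_c^\infty(\mathbb R^d).$$

By approximation this holds for compactly supported Lipschitz $u$.

Second, every nonempty closed set has a regularized distance [13, Chapter VI, §2]. This function is comparable to the distance and is smooth off the set. Its derivatives of order $i$ are $O(\operatorname{dist}^{1-i})$.

Let $\varrho_j$ be the square of the regularized distance to $K_j$. Off $K_j$ its gradient is $O(\operatorname{dist})$ and its Hessian is bounded, so $\varrho_j\in C^{1,1}_{\rm loc}$. There are constants $h_j$ with $\int u^2/\varrho_j\le h_j\int|\nabla u|^2$.

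Choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j^2h_j\le4$. Choose $\phi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\phi\le1$ and $\phi(0)=1$. For $x=(u,\tilde u)$ put

$$L=|\nabla u|^2+\sum_{j\ge1}\phi(|\nabla\tilde u|-j)\,\big(\varrho_j(t)-\varepsilon_ju\big).$$

The sum is locally finite, so $L\in C^{1,1}_{\rm loc}$. Off $K_j$ we have $\varrho_j-\varepsilon_ju\ge-\varepsilon_j^2u^2/(4\varrho_j)$. Hence $J(x)\ge0=J(0)$ for all $x$ that vanish on $\partial\Omega$.

Write $\xi_1,\xi_2$ for the rows of $\xi$, and put $\phi_j=\phi(|\xi_2|-j)$. Along $\bar x=0$,

$$E(t,\xi)=|\xi_1|^2+\sum_j\phi_j\varrho_j(t),\qquad\Delta\bar L_x(t,\xi)=\Big(-\sum_j\varepsilon_j\phi_j,\ 0\Big).$$

Let $t\in K_j$. The measure with equal masses at $\xi_1=0$, $\xi_2=\pm j\omega$, where $|\omega|=1$, is degenerate at $t$ and has $g_\nu(t)=(-\varepsilon_j,0)$. If $t$ lies in no $K_j$, then $e_\nu(t)=0$ forces $\int\phi_j\,d\nu=0$ for all $j$, so $g_\nu(t)=0$. Thus $\Sigma=\bigcup_jK_j$. ∎

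We now turn to the condition of inequality type. For the measure (1.5), put

$$\mathcal Q(t;v,p)=\int\big(v^2L_{xx}[a,a]+2vL_{xP}[a,a\otimes p]+L_{PP}[a\otimes p,a\otimes p]\big)\,d\nu(\xi),$$

where $v\in\mathbb R$, $p\perp\omega$, and the derivatives are evaluated at $(t,\bar x(t),D\bar x(t)+\xi)$. When $d=1$, only the first term is present.

**Theorem 4.3.** *Let $L_x\in C^1$ and, if $d\ge2$, let $L_{PP}$ be continuous. Let the $M$-minimum $\bar x$ be of class $C^2$ on an open set $U\subset\Omega$, and let the measure (1.5) be degenerate at every point of $U$. Then, for every affine hyperplane $\Pi\perp\omega$ and every $V\in C_c^\infty(U\cap\Pi)$,*

$$\int_{U\cap\Pi}\Big(\mathcal Q(t;V,\nabla V)-V^2\,\partial_\omega\big(a\cdot\Delta\bar L_x(t,\eta)\big)\Big)\,d\mathcal H^{d-1}\ge0.\tag{4.5}$$

For $d=1$ a hyperplane is a point, and (4.5) is (1.7).

**Proof.** Put $\ell(t)=a\cdot\Delta\bar L_x(t,\eta)$. By Theorem 4.1, $a\cdot\Delta\bar L_x(t,\eta_\lambda)=-\lambda\ell(t)/(1-\lambda)$ on $U$.

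Let $v\in C_c^\infty(U)$, and write $\nabla v=p+(\partial_\omega v)\omega$. Put $w=\varepsilon va$ and $\mu=\lambda+\varepsilon(1-\lambda)\partial_\omega v$. For small $\varepsilon$ we have $0<\mu<1$ and

$$Dw=\mu(\eta+\varepsilon a\otimes p)+(1-\mu)(\eta_\lambda+\varepsilon a\otimes p).$$

By (1.4), both $E(t,\cdot)$ and its derivative in the direction $a\otimes p$ vanish at $\eta$ and at $\eta_\lambda$. Also

$$\mu\ell-(1-\mu)\frac{\lambda\ell}{1-\lambda}=\varepsilon\ell\,\partial_\omega v.$$

Rank-one convexity and Taylor's formula therefore give

$$\Phi(t,w,Dw)\le\varepsilon^2\big(\ell v\,\partial_\omega v+\tfrac12\mathcal Q(t;v,p)\big)+o(\varepsilon^2).$$

By (2.4) and integration by parts, $\int_U(\mathcal Q(t;v,p)-v^2\partial_\omega\ell)\,dt\ge0$. This integrand no longer contains $\partial_\omega v$. For $t'\in\Pi$, take $v(t'+s\omega)=r^{-1/2}V(t')\psi(s/r)$, where $\psi\in C_c^\infty(\mathbb R)$ and $\int\psi^2=1$. Letting $r\to0$ gives (4.5). ∎

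## 5. Discussion and examples

The first example shows that the vector equality gives new information already for $d=1$.

**Example 5.1.** On $\Omega=(-1,1)$, with zero boundary values, let

$$L=\dot x_1^2+\dot x_2^2(\dot x_2^2-1)^2+(t^2-x_1)\dot x_2^2,\qquad\bar x=0.$$

The second variation is coercive, and

$$E(t,\xi)=\xi_1^2+\xi_2^2(\xi_2^2-1)^2+t^2\xi_2^2.$$

For $\xi\ne0$ this vanishes only at $t=0$, $\xi=\pm(0,1)$. The variations of [11] in these directions keep $x_1=0$, and $J(0,x_2)\ge0$. So the conditions of [11] do not exclude $\bar x$. However, the measure with equal masses at $\pm(0,1)$ has $g_\nu(0)=(-1,0)$. By Theorem 3.2(i), $\bar x$ is not a strong local minimum.

To prove that (3.2) is sharp we need an auxiliary inequality. Its proof uses Talenti's level set method [14].

**Proposition 5.1.** *Let $k\ge3$ and $\alpha\ge1$, and let $\gamma>0$ satisfy*

$$\gamma^2\Big(\frac{k+2}{k-2}+\frac1\alpha\Big)=k^2.\tag{5.1}$$

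*For every compactly supported Lipschitz $u$ on $\mathbb R^k$ and every measurable $\chi:\mathbb R^k\to[0,1]$,*

$$\int_{\mathbb R^k}\Big(\tfrac12(1-\chi+\alpha\chi)|\nabla u|^2+\chi\big(\tfrac12|z|^2-\gamma u\big)\Big)\,dz\ge0.\tag{5.2}$$

**Proof.** Replacing $u$ by $|u|$, we may assume $u\ge0$. The integrand is affine in $\chi$, and the coefficient of $\chi$ is negative only on a bounded set. So it suffices to take for $\chi$ the indicator of a bounded set $Z$. We may assume $|Z|=\beta_kR^k>0$. Put $c=1-\chi+\alpha\chi$ and

$$m(s)=|\{u>s\}\cap Z|,\qquad l(s)=|\{u>s\}\setminus Z|,\qquad\mathcal E(s)=\int_{\{u>s\}}c|\nabla u|^2.$$

Let $I(\mu)=k\beta_k^{1/k}\mu^{1-1/k}$. The isoperimetric inequality, the coarea formula and the Cauchy–Schwarz inequality give, for almost every $s\in(0,\max u)$,

$$I(m+l)^2\le\operatorname{Per}(\{u>s\})^2\le|\mathcal E'|\,\big(|l'|+|m'|/\alpha\big).$$

Consequently

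$$\gamma m\le\frac12|\mathcal E'|+\frac{\gamma^2m^2}{2I(m+l)^2}\Big(|l'|+\frac{|m'|}\alpha\Big).$$

The quotient $m/I(m+l)$ increases with $m$ and decreases with $l$. In the term containing $|l'|$, replace $m$ by $|Z|$ in this quotient. In the term containing $|m'|$, replace $l$ by $0$. Integrating in $s$ and using the monotonicity of $m$, $l$ and $\mathcal E$, we obtain

$$\begin{aligned}\gamma\int_Zu-\frac12\int c|\nabla u|^2&\le\frac{\gamma^2}2\Big(\int_0^\infty\frac{|Z|^2\,dl}{I(|Z|+l)^2}+\frac1\alpha\int_0^{|Z|}\frac{m^2\,dm}{I(m)^2}\Big)\\&=\frac{\gamma^2\beta_kR^{k+2}}{2k}\Big(\frac1{k-2}+\frac1{\alpha(k+2)}\Big)=\frac{k\beta_kR^{k+2}}{2(k+2)}.\end{aligned}$$

The last expression equals $\frac12\int_{B(0,R)}|z|^2\,dz$, which is at most $\frac12\int_Z|z|^2\,dz$. ∎

**Example 5.2.** Let $\Omega$ be the unit ball, with zero boundary values. Let $k,\alpha,\gamma$ be as in Proposition 5.1. Put $z=(t_1,\dots,t_k)$ and $\chi(\sigma)=2\sigma^2/(1+\sigma^4)\in[0,1]$. Consider the real-analytic integrand

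$$L=\tfrac12\big(1+(\alpha-1)\chi(\sigma)\big)|\nabla_zu|^2+\chi(\sigma)\big(\tfrac12|z|^2-\gamma u\big)$$

in two settings, which correspond to the two cases of Theorem 3.1:

(a) $d\ge k$, $n=2$, $x=(u,\tilde u)$, $\sigma=\partial_d\tilde u$ and $b=(1,0)$;

(b) $d\ge k+1$, $n=1$, $x=u$, $\sigma=\partial_du$ and $b=1$.

Extend $x$ by zero and apply (5.2) on almost every $z$-slice. This shows that $\bar x=0$ is a global minimum.

Let $\nu$ have equal masses at the two matrices whose only nonzero entry is $\sigma=\pm1$. Then

$$e_\nu(t)=\tfrac12|z|^2,\qquad b\cdot g_\nu=-\gamma.$$

At $\theta=0$, the matrix $A_b$ is the orthogonal projection onto the $z$-space, and we take $H=A_b$. By (5.1),

$$\frac{(b\cdot g_\nu(0))^2}{\operatorname{tr}(A_bH)}=\frac{\gamma^2}k\longrightarrow\frac{k(k-2)}{k+2}\qquad(\alpha\to\infty).$$

So the constant in (3.2) cannot be decreased. With $k=3$, setting (a) shows that $g_\nu(\theta)=0$ can fail in every dimension $d\ge3$. Setting (b) shows that (1.6) can fail in every dimension $d\ge4$, even for $n=1$. Thus the dimension bounds in Corollary 3.1 are exact.

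These failures do not depend on a degenerate Legendre condition. Add to $L$ the term $\sigma^2(\sigma^2-1)^2$ and the squares of all first derivatives that do not yet occur in it. Then $\bar L_{PP}$ is positive definite and $\bar x=0$ remains a global minimum, while $e_\nu$, $g_\nu$ and $\operatorname{tr}(A_bH)$ are unchanged.

**Example 5.3.** Let $d\ge2$, $n=1$ and $\Omega=(0,1)^d$, with zero boundary values, and let

$$L=(\partial_1x)^2-x^2+(\partial_dx)^2\big((\partial_dx)^2-1\big)^2.$$

By Poincaré's inequality in $t_1$, the function $\bar x=0$ is a global minimum. Take the measure (1.5) with $a=1$, $\lambda=\frac12$ and $\omega$ the last coordinate vector. It is degenerate everywhere, yet the left side of (1.7) equals $-2$. So (1.7) is not necessary for any $d\ge2$. Its replacement (4.5) reads

$$\int(\partial_1V)^2\ge\int V^2$$

on each section $t_d=\text{const}$. This is the same inequality that proves minimality in the example.

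One question is left open. The constant in (3.2) is optimal over all problems with a given rank $k$. For prescribed matrices $A_b$ and $H$ with unequal nonzero eigenvalues of $A_bH$, other sets $Z$ in (3.3) may give a better bound, and we have not determined the optimal set.
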